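# Optimal Rates for Density Decontamination and the Scaled and Projected KDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for robust density estimation leave an error that does not vanish when a fixed fraction of the sample is contaminated. An exception is the theorem of Vandermeulen & Scott: their scaled and projected kernel density estimator (SPKDE) converges in probability to a square integrable target if the contamination is flat on the support of the target and no larger elsewhere. We determine how fast recovery in this model can be. For targets on the unit cube of $\mathbb R^d$ with $s$ derivatives in $L^p$, the minimax $L^1$ risk is of the uncontaminated order $n^{-s/(2s+d)}$ when $2sp>d$. When $2sp<d$ it is polynomially larger, and we find its exact order, logarithms included. For $s\le2$, $p\ge2$ and compactly supported kernels we also find the exact rate of the SPKDE, which is optimal when $sp>d$ and suboptimal when $sp<d$. Finally, we show that the SPKDE converges almost surely for every target in the model, square integrable or not.

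## 1 Introduction

A sample collected in order to estimate a probability density function (pdf) often contains points from some other source. A standard description of this situation is that the data follow
$$f_{obs}=(1-\varepsilon)f_{tar}+\varepsilon f_{con},$$
where $f_{tar}$ is the pdf of interest and $f_{con}$ is unknown. Without a link between the two components, no amount of data determines $f_{tar}$.

Vandermeulen & Scott [16] proposed such a link, their Assumption A: $f_{con}$ is constant on the support of $f_{tar}$ and never exceeds that constant. They introduced the SPKDE and proved that it converges to $f_{tar}$ in $L^1$, in probability, when $\varepsilon$ is known and $f_{tar}\in L^2$. Their theorem gives no rate, and we know of no later rate for any estimator in this model.

Other work on robust density estimation does not cover this question. The robust KDE of Kim & Scott [10], in the version analyzed in [15], converges to $f_{obs}$. The median-of-means KDE of Humbert et al. [8] has finite sample guarantees, but they yield consistency only for a vanishing fraction of outliers. Chen, Gao & Ren [6], Liu & Gao [12] and Uppal, Singh & Póczos [13] obtained minimax rates when $f_{con}$ is unrelated to $f_{tar}$. In $L^1$ such rates contain an additive term $\varepsilon$, even for bounded or smooth contamination [13]. We keep $\varepsilon\in(0,1)$ fixed, and our risks tend to zero.

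This paper contains three results. Theorem 1 strengthens the theorem of [16] to almost sure convergence and removes the $L^2$ hypothesis. Theorem 2 gives the exact rate of the SPKDE. Theorem 3, the main result, gives the minimax rate over all estimators and shows that it changes form at $2sp=d$. None of them assumes smoothness of the contamination or regularity of the boundary of the support. All proofs are in the appendix.

## 2 Contamination Model and Smoothness Classes

We write $|B|$ for the Lebesgue measure of a set $B$, $\|\cdot\|_p$ for the $L^p$ norm, and $\langle g,h\rangle=\int gh$. The sample $X_1,\dots,X_n$ is iid from $f_{obs}$. We abbreviate $f=f_{tar}$, $S=\{f>0\}$ and $\beta=1/(1-\varepsilon)$.

### 2.1 Contamination Model

**Assumption A** ([16]). *There is a number $u$ with $f_{con}=u$ a.e. on $S$ and $f_{con}\le u$ a.e. on $\mathbb R^d$.*

Put $\alpha=\beta\varepsilon u$ and $w=\alpha-\beta\varepsilon f_{con}$. The assumption gives
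$$\phi:=\beta f_{obs}=f+\alpha-w,\qquad 0\le w\le\alpha,\qquad wf=0,\qquad \alpha|S|\le\beta-1. \tag{1}$$
In particular $f=(\phi-\alpha)_+$.

Conversely, for any pdf $f_{obs}$ and any $\beta>1$ there is a unique $\alpha>0$ for which $(\beta f_{obs}-\alpha)_+$ is a pdf [16, Lemma 1]. This pdf and $f_{con}=\min(\beta f_{obs},\alpha)/(\beta-1)$ satisfy Assumption A. So $\varepsilon$ cannot be inferred from the data, and as in [16] we take it as known.

### 2.2 Smoothness Classes

Fix $s>0$, an integer $m\ge s$, $p\in[1,\infty]$ and a sufficiently large constant $L$. Let $\mathcal F$ be the set of pdfs that vanish outside $\Omega=[0,1)^d$ and satisfy
$$\|f\|_\infty\le L,\qquad \|\Delta_h^mf\|_p\le L|h|^s\quad\text{for all }h\in\mathbb R^d, \tag{2}$$
where $\Delta_h^m$ is the $m$th finite difference with step $h$. For $m>s$ this is a ball in the Besov space $B^s_{p,\infty}$. For $m=s$ it is a Sobolev ball, or a bounded variation ball if $p=1$. The case $p=\infty$ gives Hölder smoothness.

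Let $\mathcal M$ be the set of pairs $(f,f_{con})$ satisfying Assumption A with $f\in\mathcal F$. The level $u$ and the set $S$ are unknown. With clean data, the minimax $L^1$ risk over $\mathcal F$ has the classical order $n^{-s/(2s+d)}$ for every $p$.

### 2.3 Perforated Targets

The following informal calculation explains why contamination can change this rate. Let $f$ have a plateau of small height $\delta$, perforated by holes of radius $r$ that occupy a fraction $\theta$ of it. Assumption A allows $f_{con}$ to drop inside the holes. If $\theta$ is of order $\delta$, the missing contamination can cancel the plateau in every coarse average of $f_{obs}$.

Condition (2) permits such holes when $\delta\theta^{1/p}r^{-s}\lesssim1$, and they are hard to see when $nr^d\lesssim1$. This suggests an error of about $n^{-sp/(d(p+1))}$, which exceeds $n^{-s/(2s+d)}$ exactly when $2sp<d$.

## 3 Scaled and Projected Kernel Density Estimator

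Let $k\in L^2(\mathbb R^d)$ be a radial pdf, let $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$, and let $K$ denote convolution with $k_\sigma$. The KDE is $\bar f=\frac1n\sum_ik_\sigma(\cdot-X_i)$. Writing $\mathcal D_\sigma^n$ for the convex hull of the functions $k_\sigma(\cdot-X_i)$, the SPKDE is
$$f^n_{\sigma,\beta}=\arg\min_{g\in\mathcal D_\sigma^n}\|\beta\bar f-g\|_2 .$$

The proof in [16] compares this projection with a KDE built from a subsample. We use a quantitative form of that comparison. The flat part of the contamination cancels because all elements of $\mathcal D_\sigma^n$ have the same integral.

**Lemma 1.** *Suppose Assumption A holds. Let $g\in\mathcal D_\sigma^n$ and $\xi=\beta\bar f-g-K(\alpha-w)$. Then*
$$\|f^n_{\sigma,\beta}-g\|_2^2+2\langle Kw,f^n_{\sigma,\beta}\rangle\le\|\xi\|_2^2+2\langle Kw,g\rangle, \tag{3}$$
$$\|f^n_{\sigma,\beta}-f\|_1\le\|g-f\|_1+2|S|^{1/2}\|\xi\|_2+2\sqrt{(\beta-1)\|Kg-f\|_1}. \tag{4}$$

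### 3.1 SPKDE Decontamination

If $g$ is close to the KDE of the target points, then $\xi$ is essentially the sampling noise of the contaminating points. These have a bounded density, so no condition on $f$ is needed.

**Theorem 1.** *Let $(f,f_{con})$ be any pair satisfying Assumption A. Let $\sigma\to0$ and $n\sigma^d\to\infty$. For each $\eta>0$ and all large $n$,*
$$\mathbb P\big(\|f^n_{\sigma,\beta}-f\|_1>\eta\big)\le e^{-\sqrt n}.$$
*In particular $\|f^n_{\sigma,\beta}-f\|_1\to0$ almost surely.*

By the converse noted in Section 2.1, this identifies the limit of the SPKDE for every sampling density.

**Corollary 1.** *For every pdf $f_{obs}$ and every $\beta>1$, under the same bandwidth conditions, $f^n_{\sigma,\beta}$ converges almost surely in $L^1$ to the pdf of the form $(\beta f_{obs}-\alpha)_+$.*

### 3.2 SPKDE Rate of Convergence

The next result covers, for example, the Epanechnikov kernel. The infimum is over nonrandom bandwidths.

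**Theorem 2.** *Let $k$ be Lipschitz and supported in the unit ball. Let $m\le2$, $p\ge2$ and $sp\ne d$. Then*
$$\inf_{\sigma>0}\ \sup_{\mathcal M}\ \mathbb E\|f^n_{\sigma,\beta}-f\|_1\ \asymp\ n^{-\frac{s}{d+s+\max\{s,\,d/p\}}}.$$

When $sp>d$, and in particular for Hölder targets, the SPKDE thus attains the rate available with clean data. This holds for every fixed $\varepsilon<1$.

## 4 Minimax Decontamination

We now consider arbitrary estimators. Let $\mathcal R_n=\inf_{\hat f}\sup_{\mathcal M}\mathbb E\|\hat f-f\|_1$.

**Theorem 3.** *Let $d\ge1$, $0<s\le m$, $p\in[1,\infty]$ and $\varepsilon\in(0,1)$. Then*
$$\mathcal R_n\asymp\begin{cases}n^{-\frac s{2s+d}}&\text{if }2sp>d,\\[4pt] \psi_n:=\left[\dfrac1{\log^2n}\left(\dfrac{\log n}n\right)^{sp/d}\right]^{\frac1{p+1}}&\text{if }2sp<d.\end{cases}$$
*If $2sp=d$, then $n^{-s/(2s+d)}\lesssim\mathcal R_n\lesssim n^{-s/(2s+d)}(\log n)^{2p+5/2}$.*

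The table lists the exponents of $1/n$, ignoring logarithms. The last column is under the hypotheses of Theorem 2.

| | Clean data | Minimax under Assumption A | SPKDE |
|---|---|---|---|
| $sp>d$ | $s/(d+2s)$ | $s/(d+2s)$ | $s/(d+2s)$ |
| $d/2\le sp<d$ | $s/(d+2s)$ | $s/(d+2s)$ | $s/(d+s+d/p)$ |
| $sp<d/2$ | $s/(d+2s)$ | $s/(d+d/p)$ | $s/(d+s+d/p)$ |

For targets with one derivative in $L^2(\mathbb R^5)$, the three exponents are $1/7$, $2/15$ and $2/17$.

The upper bound uses a minimum distance estimator in the style of Yatracos [18]. Suppose two members of the model have levels $\alpha\ge\alpha'$. By (1), $\phi-\phi'\ge f-f'$ on $\{f>f'\}$, so this set separates them whatever the contamination does. We approximate it by a set of controlled complexity, using level-dependent compression of piecewise polynomials (compare Birgé & Massart [1]). When $2sp<d$ we also weight the sample by a multiscale mask that suppresses small holes.

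The mask applies a Chebyshev-type polynomial to an exponential, an idea due to Carpentier et al. [5], who estimate a Gaussian mean under one-sided contamination. Unbiased estimation of polynomials from Poisson counts is used as in [9, 17].

The lower bound uses the moment matching method of Lepski, Nemirovski & Spokoiny [11]; see also [4, 5, 17]. A smooth target must taper off around each hole, which couples neighboring cells. We therefore match all mixed moments of two dependent random fields.

## 5 Conclusion

Under Assumption A, a fixed proportion of contamination leaves the rate of density estimation unchanged when $2sp>d$ and costs a power of $n$ when $2sp<d$. The SPKDE is strongly consistent on the whole model. In the setting of Theorem 2 it is rate optimal precisely when $sp>d$.

Some questions remain open. There is a logarithmic gap at $2sp=d$, and Theorem 2 does not cover the Gaussian kernel. The estimator in Theorem 3 uses the smoothness parameters, and we give no efficient algorithm for it.

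## Appendix

### Proofs

Constants $c,C>0$ do not depend on $n$ or $\sigma$. In the proofs of Theorems 2 and 3 they are also uniform over $\mathcal M$. We take $n$ large and write $\tau=(n\sigma^d)^{-1/2}$. Up to the end of the proof of Theorem 2, $\hat f=f^n_{\sigma,\beta}$. Auxiliary symbols are local to each proof. On $\mathcal M$ we have $|S|\ge1/L$, so (1) gives $\alpha\le(\beta-1)L$ and $\phi\le\beta L$.

For the lower bounds, fix a $C^\infty$ pdf $f_0$ that is positive exactly on $\Omega_0=(0,\frac13)^d$. Our requirement on $L$ is that $f_0$ satisfy (2) with $L/2$. Put $\Omega_1=(\frac23,1)^d$ and $\Omega_2=(\frac13,\frac23)^d$.

If a smooth function $G$ vanishes outside a set of measure $\theta$, and its derivatives of each order $j\le m$ are bounded by $\delta r^{-j}$, then
$$\|\Delta_h^mG\|_p\le C\delta\theta^{1/p}\min(1,|h|/r)^m\le C\delta\theta^{1/p}r^{-s}|h|^s. \tag{5}$$

#### Proof of Lemma 1

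The projection satisfies
$$\langle\beta\bar f-\hat f,\,g-\hat f\rangle\le0\qquad\text{for all }g\in\mathcal D_\sigma^n. \tag{6}$$
Since $\int(\hat f-g)=0$, it follows that
$$\|\hat f-g\|_2^2\le\langle\beta\bar f-g,\hat f-g\rangle=\langle\xi,\hat f-g\rangle-\langle Kw,\hat f-g\rangle.$$
Bounding the first term on the right by $\frac12\|\xi\|_2^2+\frac12\|\hat f-g\|_2^2$ gives (3).

Next, $2\langle Kw,g\rangle\le2\alpha\int_{S^c}Kg\le\alpha\|Kg-f\|_1$. Also
$$\|\hat f-f\|_1=2\int_S(f-\hat f)_+\le\|g-f\|_1+2|S|^{1/2}\|\hat f-g\|_2.$$
Combining these with (3) and $\alpha|S|\le\beta-1$ gives (4). ∎

#### Proof of Theorem 1

Label each point by the component it came from. Let $\gamma$ put mass $\beta/n$ on each target point, and let $\gamma_0$ do the same for the contaminating points. Choose $M$ so that $B=\{f\le M\}$ has $\int_Bf\ge3/4$, and let $\gamma_1=\gamma|_B$. The means of $\gamma,\gamma_0,\gamma_1$ have densities $f$, $\alpha-w$ and $f1_B$.

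Fix $\eta\in(0,1)$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$ we have $\gamma(B)\ge1/2$, and $t=(1-\gamma(\mathbb R^d))/\gamma(B)$ satisfies $|t|\le\eta$. Then $g=K(\gamma+t\gamma_1)$ lies in $\mathcal D_\sigma^n$, and
$$\xi=K(\gamma_0-\mathbb E\gamma_0)-tK\gamma_1.$$

We use the following consequence of Bousquet's inequality [2]. Let $Y_i$ be iid centered vectors in a separable Hilbert space, with $\|Y_i\|\le U$ and $\mathbb E\langle h,Y_i\rangle^2\le v$ for all unit vectors $h$. Then with probability at least $1-e^{-x}$,
$$\Big\|\sum Y_i\Big\|\le2\,\mathbb E\Big\|\sum Y_i\Big\|+\sqrt{2nvx}+2Ux.$$
For the sums $nK(\gamma_j-\mathbb E\gamma_j)$, $j=0,1$, we may take $U=2\beta\|k\|_2\sigma^{-d/2}$ and $v=\beta\max(\alpha,M)$. With $x=2\sqrt n$ we get
$$\|K(\gamma_j-\mathbb E\gamma_j)\|_2\le C(\tau+n^{-1/4}).$$
Since $\|K\mathbb E\gamma_1\|_2\le\sqrt M$, this gives $\|\xi\|_2\le C\eta$ for large $n$.

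Splitting the integral over $S$ and $S^c$ shows that $\mathbb E\|K\gamma-Kf\|_1\le C\tau+2\int_{S^c}Kf$. This tends to zero because $Kf\to f$ in $L^1$. Changing one labeled point changes $\|K\gamma-f\|_1$ by at most $2\beta/n$. By the bounded differences inequality, $\|K\gamma-f\|_1\le\eta$ outside an event of probability $e^{-cn}$. Then $\|g-f\|_1$ and $\|Kg-f\|_1$ are at most $C\eta$.

By (4), $\|\hat f-f\|_1\le C\sqrt\eta$ with probability at least $1-2e^{-2\sqrt n}-2e^{-cn}$, where $C$ does not depend on $\eta$. This proves the tail bound. Almost sure convergence follows from the Borel–Cantelli lemma. ∎

#### Proof of Theorem 2

The class with $p=\infty$ is contained in each class with finite $p$ after enlarging $L$, so in upper bounds we may assume $p<\infty$. Since $m\le2$, convolution with a symmetric pdf supported in a ball of radius $r$ changes $f$ by at most $Lr^s$ in $L^p$.

**A risk inequality.** We claim that if $\sigma\le1$ and $T$ is a set with $\int_Tf\ge1/2$, then
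$$\mathbb E\|\hat f-Kf\|_2^2+\mathbb E\langle Kw,\hat f\rangle\le C\Big(\tau^2+\|f1_{T^c}\|_2^2+\int_Tf\,K^2w\Big). \tag{7}$$
Let $h=f1_T/\int_Tf$, so that $\|f-h\|_2\le C\|f1_{T^c}\|_2$. Let $g$ be the KDE of the target points in $T$, or $\bar f$ if there are none. The number of these points is binomial with mean at least $n/(2\beta)$. Given that number, they are iid from $h$. Therefore
$$\mathbb E\|g-Kh\|_2^2\le C\tau^2,\qquad\mathbb E\langle Kw,g\rangle\le\langle K^2w,h\rangle+C/n.$$
Moreover $\xi=(\beta\bar f-K\phi)+K(f-h)+(Kh-g)$ and $\mathbb E\|\beta\bar f-K\phi\|_2^2\le C\tau^2$. Now (7) follows from (3).

**Upper bound.** Let $\sigma$ be small, and put $a=(1/p-s/d)_+$ and $\delta=\sigma^{s/(1+a)}$. Choose $\ell=2^{-i}\sigma$, with $i\ge0$ an integer, so that $\ell^{sp}\asymp\delta^{p+1}$. Let $M_r$ denote averaging over balls of radius $r$. Define
$$f_r=M_r^2f,\qquad G(x)=\sup_{|y-x|\le2\sigma}|f_\ell(y)-f_{4\sigma}(y)|.$$

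We have $f_r-f_{2r}=(M_r+M_{2r})e_r$, where $e_r=(M_r-M_{2r})f$ satisfies $\|e_r\|_p\le Cr^s$. For $r\le2\sigma$ and $|y-x|\le2\sigma$, Hölder's inequality gives
$$|f_r(y)-f_{2r}(y)|\le Cr^{-d/p}\|e_r\|_{L^p(B(x,6\sigma))}.$$
Take $L^p$ norms in $x$ and sum over $r=\ell,2\ell,\dots,2\sigma$. This yields
$$\|G\|_p\le C\sum_rr^s(\sigma/r)^{d/p}\le C\delta,$$
since the sum is dominated by its last term if $sp>d$ and by its first term if $sp<d$.

Because $f\ge0$, comparing the two averaging kernels gives $f_\sigma(x)\le C_1f_{4\sigma}(y)$ whenever $|x-y|\le2\sigma$. Let
$$T=\{f\le2f_\sigma\}\cap\{f_\sigma>2C_1(G+\delta)\}.$$
Off $T$ we have $f\le2|f-f_\sigma|+4C_1(G+\delta)$. As $p\ge2$, this gives $\|f1_{T^c}\|_2\le C\delta$, and in particular $\int_Tf\ge1/2$. If $x\in T$ and $|y-x|\le2\sigma$, then
$$f_\ell(y)\ge f_\sigma(x)/C_1-G(x)\ge\max\{\delta,\ f(x)/(4C_1)\}.$$
The kernel of $K^2$ is supported in the ball of radius $2\sigma$, and $wf=0$. Hence
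$$\int_Tf\,K^2w\le C\int_{\{f=0,\ f_\ell\ge\delta\}}f_\ell\le C\delta^{1-p}\|f-f_\ell\|_p^p\le C\delta^2.$$

Since $\|\hat f-f\|_1\le2\|\hat f-f\|_{L^2(\Omega)}$, (7) bounds the risk by $C(\tau+\delta)$. Let $\sigma_n$ be the bandwidth at which $\tau=\delta$. The common value is $\delta_n=n^{-s/(2s+d+ad)}$, which is the claimed rate.

**Lower bound.** For $sp>d$ the lower bound is part of Theorem 3. Let $sp<d$, so that $0<a<1$. We treat three ranges of $\sigma$.

*(i) $\sigma\le\sigma_n$.* Take $f=f_0$ and $f_{con}$ uniform on $[-2,3]^d$. Put $\zeta=\beta\bar f-K\phi$ and $e=\hat f-Kf$. Since $K^2w=0$ on $\Omega$, (7) gives $\mathbb E\|e\|_2^2\le C\tau^2$.

For $X_i\in\Omega$, apply (6) with $g=k_\sigma(\cdot-X_i)$ and use $\beta\bar f-\hat f=\zeta-e+\alpha-Kw$. We obtain
$$K\zeta(X_i)-Ke(X_i)\le\langle\zeta-e,Kf+e\rangle\le|\langle\zeta,Kf\rangle|+L\|e\|_1+\|\zeta\|_2^2.$$
Also $\frac1n\sum_i|Ke(X_i)|\le\langle|e|,\bar f\rangle\le C\|e\|_1+\|e\|_2\|\zeta\|_2$. Averaging over $i$ and taking expectations,
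$$\mathbb E\big[1_\Omega(X_1)(K\zeta(X_1))_+\big]\le C\big(\mathbb E\|e\|_1+\tau^2+n^{-1/2}\big).$$

Suppose $\tau\le1$. Given $X_1\in\Omega$, the variable $K\zeta(X_1)$ equals $O(\tau^2)$ plus a sum of $n-1$ iid centered terms of size $O(\tau^2)$. That sum has variance $\asymp\tau^2$ and fourth moment $O(\tau^4)$. By Hölder's inequality its positive part has mean at least $c\tau$.

Since $n^{-1/2}=o(\tau)$, there is $c_0>0$ such that $\mathbb E\|e\|_1\ge c\tau\ge c\delta_n$ whenever $\tau\le c_0$. As $\|Kf-f\|_1\le C\sigma_n^s=o(\delta_n)$, the risk is then at least $c\delta_n$. If instead $\tau>c_0$, then $\mathbb P(\hat f(x)=0)\ge(1-C\sigma^d)^n\ge c$ for every $x$, and the risk is at least $c$.

*(ii) $\sigma_n\le\sigma\le1/12$.* Let $M$ be a large constant, let $\kappa\le1$ be a small one, and put $\theta=M\delta_n/\kappa$. Let $H$ be the union of the closed balls of radius $r=c_1\sigma_n\theta^{1/d}$ centered at the points of $c_1\sigma_n\mathbb Z^d$. The kernel is bounded below on some ball. So for a small $c_1$, depending only on $k$, we have $K1_H\ge c\theta$ everywhere.

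Let $\psi$ be a smooth function with values in $[0,1]$ that equals one exactly on $H$, vanishes outside the doubled balls, and has $j$th derivatives $O(r^{-j})$. Let $f_1$ be the translate of $f_0$ to $\Omega_1$. Set
$$f=(1-\mu)f_0+\kappa\delta_nf_1(1-\psi),$$
where $\mu\sim\kappa\delta_n$ is the mass of the second term. Take $f_{con}$ uniform on $[-2,3]^d\setminus(H\cap\{x_1>1/2\})$. Assumption A holds.

By (5), the holes add at most $C\kappa\delta_n\theta^{1/p}r^{-s}\le C\kappa^{1-a}M^a$ to the smoothness constant. So for any $M$ we have $f\in\mathcal F$ once $\kappa$ is small.

Here $K^2w=0$ on $\Omega_0$ and $Kw\ge c\theta$ on $\Omega_1$. Applying (7) with $T=\Omega_0$ gives
$$\mathbb E\int_{\Omega_1}\hat f\le C\delta_n^2/\theta=C\kappa\delta_n/M,$$
with $C$ independent of $M$ and $\kappa$. For large $M$ this is at most $\mu/2$. Since $\int_{\Omega_1}f=\mu$, the risk is at least $\mu/2$.

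*(iii) $\sigma\ge1/12$.* Now $\hat f$ is $C$-Lipschitz. Since $sp<d$, (5) shows that $\mathcal F$ contains pdfs with a bump of fixed height and arbitrarily small radius. One such pdf is at positive $L^1$ distance from the set of $C$-Lipschitz functions, so the risk is at least $c$. ∎

#### Proof of Theorem 3: lower bounds

The bound $\mathcal R_n\ge cn^{-s/(2s+d)}$ is the classical one. Take $f_{con}$ uniform on $\Omega$ and $r=n^{-1/(2s+d)}$. On a cube where $f_0\ge c$, add $\asymp r^{-d}$ disjoint mean-zero bumps of width $r$ and height $cr^s$, with arbitrary signs. These pdfs lie in $\mathcal F$ by (5). Flipping one sign gives a $\chi^2$ divergence of $O(1/n)$, so Assouad's lemma applies.

Now let $2sp<d$. Set
$$\alpha=\tfrac23(\beta-1),\qquad r=(\log n/n)^{1/d},\qquad D=\lceil C_2\log n\rceil,\qquad\delta=\kappa\psi_n,$$
where $C_2$ is large and $\kappa$ is then chosen small. Write $[x]$ for the unit mass at $x$, and let $\Lambda=[-\alpha/4,0]$.

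**Step 1: one coordinate.** Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $\Lambda$. Markov's inequality for polynomials gives $|P'|\le CD^2$ on $\Lambda$. By the extremal growth of Chebyshev polynomials, $|P'|\le CD^2e^{CD\sqrt\delta}\le CD^2$ on $[0,\delta]$. Thus $|P(\delta)-P(0)|\le CD^2\delta$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $\Lambda$ such that
$$\int P\,d\rho=P(\delta)-P(0)\quad\text{if }\deg P\le D,\qquad\theta:=|\rho|(\Lambda)\le CD^2\delta=o(1). \tag{8}$$

**Step 2: two random fields.** Let $\varphi\ge0$ be smooth and positive exactly on $(-1,1)^d$, with integer translates summing to one. Put
$$e_z(x)=\varphi(x/r-z)f_0(x)/\|f_0\|_\infty,\qquad V=\{z\in\mathbb Z^d:e_z\not\equiv0\}.$$
Then $\#V\asymp r^{-d}$. Call $z,z'$ adjacent if $\|z-z'\|_\infty=1$. For distinct nonadjacent sites, $e_ze_{z'}=0$.

Define a law $\pi_1$ for $(T_z)_{z\in V}$ as follows. Include each site in a set $A$ independently with probability $\theta$. On $A$, draw the $T_z$ independently from $|\rho|/\theta$. On the set $\partial A$ of sites outside $A$ that are adjacent to $A$, put $T_z=0$. Elsewhere put $T_z=\delta$. Thus
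$$\pi_1=\sum_{A\subset V}(1-\theta)^{\#(V\setminus A)}\,|\rho|^{\otimes A}\otimes[0]^{\otimes\partial A}\otimes[\delta]^{\otimes V\setminus(A\cup\partial A)}.$$
Obtain $\pi_0$ by replacing every factor $[\delta]$ with $[0]+\rho$. This is a signed measure on $\Lambda^V$. By (8), $\pi_0$ and $\pi_1$ give the same integral to every polynomial of degree at most $D$ in each coordinate. In particular $\pi_0$ has total mass one.

We claim that $\pi_0\ge0$. Expand the product, and let $A'$ be the set of sites at which $\rho$ is chosen. The resulting sum runs over all disjoint pairs $A,A'$ with no adjacency between them. Given $B=A\cup A'$, such a pair is exactly an assignment of each connected component of $B$ to $A$ or to $A'$. Hence
$$\pi_0=\sum_{B\subset V}(1-\theta)^{\#(V\setminus B)}\,[0]^{\otimes V\setminus B}\otimes\bigotimes_{G\text{ component of }B}\Big(|\rho|^{\otimes G}+(1-\theta)^{\#G}\rho^{\otimes G}\Big).$$
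Each factor in parentheses is a nonnegative measure. So $\pi_0$ is a probability measure.

**Step 3: the densities.** Draw $(T^1,T^2)$ from one of the two priors $\pi_1\otimes\pi_0$ and $\pi_0\otimes\pi_1$. Let $e_z^i$ be the image of $e_z$ under the translation taking $\Omega_0$ to $\Omega_i$. Put $F=\sum_{i,z}T_z^ie_z^i$, so that $-\alpha/4\le F\le\delta$.

Under $\pi_1$, positive and negative sites are never adjacent. Under $\pi_0$ there are no positive sites. So if $i$ is the index with law $\pi_1$, then
$$F_+=\delta\sum_{z\in V}e_z^i-\delta\sum_{z\in A\cup\partial A}e_z^i. \tag{9}$$
Let $M=\int F_+$ and $v=(2,0,\dots,0)$. For $0\le\mu\le\delta$ define
$$\phi_{F,\mu}=(1-\mu)f_0+\alpha1_\Omega+F+(\alpha/2+\mu)1_{\Omega+v}-F(\cdot-v).$$
This function has integral $\beta$. It is at least $\alpha/4$ on $\Omega\cup(\Omega+v)$ and at most $\alpha$ off $\Omega$. Therefore $f_{obs}=\phi_{F,M}/\beta$ satisfies Assumption A with target $f=(1-M)f_0+F_+$.

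With probability at least $0.9$ we have $\#A\le10\theta\,\#V$. Call this the good event. The first sum in (9) is a fixed smooth function. On the good event, by (5), the second term in (9) has smoothness constant at most
$$C\delta\theta^{1/p}r^{-s}\le C\big(\delta^{p+1}D^2r^{-sp}\big)^{1/p}\le C\kappa^{1+1/p}.$$
So on the good event $f\in\mathcal F$ for small $\kappa$, and $M\ge c\delta$.

**Step 4: the priors cannot be distinguished.** The mean $\bar M$ of $M$ is the same under both priors. The variable $M$ is a sum of $O(r^{-d})$ terms of size $O(\delta r^d)$, each independent of all but boundedly many others. Hence $\operatorname{Var}M\le C\delta^2r^d$.

The $\chi^2$ divergence between $\phi_{F,M}/\beta$ and $\phi_{F,\bar M}/\beta$ is at most $C(M-\bar M)^2$. So replacing $M$ by $\bar M$ changes the law of the sample, in total variation, by at most
$$C\sqrt{n\operatorname{Var}M}\le C\delta\sqrt{\log n}=o(1).$$

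After this replacement, the likelihood is a polynomial in $(T^1,T^2)$. Its degree in $T_z^i$ is at most the number of observations in $\operatorname{supp}e_z^i\cup(v+\operatorname{supp}e_z^i)$. For every $F$, the probability that one of these counts exceeds $D$ is at most $2\,\#V\,(Cnr^d/D)^D$. This is $o(1)$ for large $C_2$. Where no count exceeds $D$, the two mixture densities are equal by Step 2. The two laws of the sample are therefore at total variation distance $o(1)$.

Given any estimator $\hat f$, guess the prior from the sign of $\int_{\Omega_1}\hat f-\int_{\Omega_2}\hat f$. Under one of the priors, the guess is wrong with probability at least $1/2-o(1)$. With probability at least $0.4-o(1)$, the guess is wrong and the good event holds. In that case $f\in\mathcal F$ and $\|\hat f-f\|_1\ge M\ge c\delta$. Hence $\mathcal R_n\ge c\psi_n$. ∎

#### Proof of Theorem 3: upper bounds

As before, we may assume $p<\infty$. Let $t=n^{-s/(2s+d)}$ if $2sp\ge d$, and $t=\psi_n$ otherwise. For a random variable $Z$, write $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$. We use the standard bound $\|N\|_{(q)}\le C(\mathbb EN+q)$ for Poisson $N$.

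**Step 1: reductions.** Randomized estimators suffice, since the loss is convex. Use a Poisson$(n/2)$ number of observations. This number exceeds $n$ with probability at most $e^{-cn}$, and in that case we output an arbitrary pdf.

Discard the points outside $\Omega$, and add independent uniform Poisson points on $\Omega$ so as to increase $\phi$ and $\alpha$ by one. We keep the same names. Thus, on $\Omega$,
$$\phi=f+\alpha-w\le C,\qquad1\le\alpha\le C,\qquad0\le w\le\alpha,\qquad wf=0.$$
Let $n'=n/(6\beta)$. By thinning we obtain independent Poisson processes $\mathcal N,\mathcal N_0,\mathcal N_1,\dots$ on $\Omega$, where $\mathcal N$ has intensity $n'\phi$ and $\mathcal N_i$ has intensity $2^{-i}n'\phi$. Let $\nu$ put mass $1/n'$ on each point of $\mathcal N$. From now on all sets and norms are taken within $\Omega$.

Let $\mathcal M_0$ be a countable subset of $\mathcal M$ that is dense for the $L^1\times L^1$ metric. For fixed $n$, the risk of a pdf-valued estimator is continuous in this metric. It therefore suffices to bound the risk on $\mathcal M_0$.

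Label any two members of $\mathcal M_0$ as $\phi,\phi'$ so that $\alpha\ge\alpha'$. We will attach to each such pair a statistic $W$ with
$$\tfrac12\|f-f'\|_1\le\mathbb E_\phi W-\mathbb E_{\phi'}W+Ct. \tag{10}$$
For $\phi\in\mathcal M_0$, let $\Gamma(\phi)=\sup|W-\mathbb E_\phi W|$, the supremum being over all pairs that contain $\phi$ in either position. Select the first $\hat\phi$ in an enumeration of $\mathcal M_0$ with $\Gamma(\hat\phi)\le\inf\Gamma+t$, and output its target $\hat f$. If the true member is $\phi$, then (10) gives
$$\|\hat f-f\|_1\le4\Gamma(\phi)+Ct.$$
It remains to construct $W$ and to bound $\mathbb E_\phi\Gamma(\phi)$.

**Step 2: separating sets.** A level $j$ cube is a dyadic cube of side $2^{-j}$. Let $E_j$ denote averaging over these cubes. Let $\Pi_j$ be the $L^2$ projection onto functions that are, on each level $j$ cube, polynomials of degree less than $m$ in each variable. Put $\Pi_{-1}=0$. Note that $E_j\Pi_j=E_j$.

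For $g=f$ or $g=f\pm f'$, Whitney's estimate (see [7]) and (2) give $\|g-\Pi_jg\|_p\le C2^{-js}$.

Levels $I$ and $J$ will be chosen below. Put
$$t_j=\frac{t}{3(1+|j-J|)^2},\qquad g_j=\Pi_jg-\Pi_{j-1}g,$$
so that $\sum_jt_j\le t$. Let $B_j(g)$ be the union of the level $j$ cubes on which $\sup|g_j|>t_j$. By equivalence of norms on polynomials,
$$|B_j(g)|\le v_j:=C(2^{-js}/t_j)^p.$$
Define $\tilde g=\sum_{j=0}^Ig_j1_{B_j(g)}$. Then $|\tilde g-\Pi_Ig|\le t$.

From now on $g=f-f'$, $h=f+f'$ and $A=\{\tilde g>2t\}$. We have $\Pi_Ig>t$ on $A$ and $\Pi_Ig\le3t$ off $A$. Also $g\le0$ where $f=0$. Hence, up to null sets,
$$\tfrac12\|f-f'\|_1=\int g_+\le\int_Ag+3t+C2^{-Is}, \tag{11}$$
$$A\cap\{f=0\}\subset\{|g-\Pi_Ig|>t\}\subset\bigcup_{j>I}B_j(g). \tag{12}$$
Since $\alpha\ge\alpha'$, we also have $\phi-\phi'\ge g-w$. So for every set $B$,
$$\int_B(\phi-\phi')\ge\int_Bg-C\,|B\cap\{f=0\}|. \tag{13}$$

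**Step 3: uniform deviations.** Every set used in a statistic will have the form
$$\{\tilde g>2t,\ \tilde h\in\Lambda,\ E_I\tilde h\in\Lambda'\},$$
where $\Lambda,\Lambda'$ are intervals. Let $\mathcal A$ be the countable family of sets used. Let $\mathcal P$ be the class of sets of the same form with $\tilde g,\tilde h$ replaced by polynomials of degree less than $m$ in each variable.

Members of $\mathcal P$ are intersections of boundedly many sets defined by sign conditions on vector spaces of bounded dimension. So the VC dimension of $\mathcal P$ is bounded in terms of $m$ and $d$ [14, §2.6]. Suprema over $\mathcal P$ are restricted to the countably many members needed below.

If $\mu_i$ are finitely many independent random signed measures and $q\ge2$, then
$$\Big\|\sup_{P\in\mathcal P}\Big|\sum_i(\mu_i-\mathbb E\mu_i)(P)\Big|\Big\|_{(q)}\le C\sqrt q\,\Big\|\Big(\sum_i|\mu_i|(\Omega)^2\Big)^{1/2}\Big\|_{(q)}. \tag{14}$$
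To see this, symmetrize with random signs $\epsilon_i$ and condition on the $\mu_i$. Each $\mu_i$ is an average of point masses of weight $\pm|\mu_i|(\Omega)$. By Jensen's inequality it suffices to bound $\sup_P|\sum_i\epsilon_ib_i1_P(x_i)|$ for fixed points $x_i$ and weights $b_i$. The entropy bound for VC classes and sub-Gaussian chaining [14, Theorem 2.6.4 and §2.2] bound its $q$th moment norm by $C\sqrt q(\sum b_i^2)^{1/2}$. This proves (14). By Minkowski's inequality, the right side of (14) is at most $C\sqrt q\,(\sum_i\||\mu_i|(\Omega)\|_{(q)}^2)^{1/2}$.

Next let $\zeta$ be a random signed measure, and put $Z_Q=\sup_{P\in\mathcal P}|\zeta(P\cap Q)|$. Suppose that $\|Z_Q\|_{(q)}\le\tau_j|Q|$ for every level $j$ cube $Q$ and every $j\le I$. We claim that
$$\Big\|\sup_{B\in\mathcal A}|\zeta(B)|\Big\|_{(q)}\le4\sum_{j=0}^I\min(1,v_j)^{1-1/q}\,\tau_j. \tag{15}$$
Given $B\in\mathcal A$, define $B^{(j)}$ by truncating the sums $\tilde g,\tilde h$ at level $j$. Then $B^{(-1)}=\emptyset$ and $B^{(I)}=B$. On each level $j$ cube, both $B^{(j)}$ and $B^{(j-1)}$ agree with members of $\mathcal P$. They agree with each other outside $B_j(g)\cup B_j(h)$. By Hölder's inequality,
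$$|\zeta(B^{(j)})-\zeta(B^{(j-1)})|\le2\big(2\min(1,v_j)2^{jd}\big)^{1-1/q}\Big(\sum_{Q\text{ of level }j}Z_Q^q\Big)^{1/q}.$$
The right side does not depend on $B$. Summing over $j$ and taking norms proves (15).

**Step 4: the case $2sp\ge d$.** Choose $2^{-Js}\asymp t$ and $2^{Id}\asymp n$, and let $W=\nu(A)$. By (12) and Markov's inequality,
$$|A\cap\{f=0\}|\le Cn^{-sp/d}t^{-p}\le Ct.$$
The last inequality uses $2sp\ge d$. So (11) and (13) give (10).

Apply (14) to the restrictions of $\nu$ to level $I$ cubes. Their masses have $q$th moment norm at most $Cq/n$. For $\zeta=\nu-\phi\,dx$ we may therefore take
$$\tau_j=Cq^{3/2}(2^{jd}/n)^{1/2}\asymp q^{3/2}\,t\,2^{(j-J)d/2}.$$
By (15),
$$\mathbb E_\phi\Gamma(\phi)\le Cq^{3/2}t\Big(1+\sum_{i=1}^{I-J}(1+i)^{2p}\,2^{i(d/2-sp(1-1/q))}\Big).$$
If $2sp>d$, a large fixed $q$ gives the bound $Ct$. If $2sp=d$, the choice $q=\log n$ gives $Ct(\log n)^{2p+5/2}$.

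**Step 5: the mask for $2sp<d$.** Put $\gamma=sp/d$ and fix $b\in(\gamma,1/2)$. Choose $J$ with $2^{Jd}\asymp n/\log n$, and let $\lambda_j=2^{(J-j)d}$. Choose $I<J$ with $\lambda:=\lambda_I\asymp n^\eta$, where the constant $\eta>0$ is so small that
$$\lambda^{md+5}\le t^{-\omega},\qquad\omega=1/(4pmd).$$
Put $\bar t=\lambda^{md+1}t$. From the definition of $t=\psi_n$,
$$v_j\asymp t\log^2n\;\lambda_j^\gamma(1+|j-J|)^{2p},\qquad2^{-Isp}\asymp t^{p+1}\lambda^\gamma\log^2n\le t^{p+1/2}. \tag{16}$$

Let $R_0=1$. For $D\ge1$ define
$$R_D(y)=y\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^2,\qquad y=\cos^2\vartheta.$$
This is a polynomial of degree $D$ with $R_D(0)=0$ and $R_D(1)=1$. On $[0,1]$,
$$0\le R_D(y)\le\min\Big\{1,\frac y{D^2(1-y)}\Big\},\qquad1-R_D(y)\le2D^2(1-y), \tag{17}$$
where the second bound is Markov's inequality for polynomials. As for any polynomial of degree $D$ bounded by one on $[0,1]$, the absolute values of its coefficients sum to at most $e^{CD}$.

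Let $D=\lfloor\eta'\log n\rfloor$, with the constant $\eta'\in(0,1]$ to be chosen last, and let $D_i=\lfloor D/i^3\rfloor$. For a number $a$ with $\alpha\le a\le C$, put $a^+=a+2\lambda^2\bar t$ and define
$$Y=\sum_{j=I}^J\lambda_j^b(a^+-E_j\phi),\qquad\chi=R_D(e^{-Y})\prod_{i\ge1}R_{D_i}\Big(\frac{E_{J+i}\phi}{a^+}\Big).$$
Only levels $I\le j\le J+D^{1/3}$ occur, and for these $2^{(j-I)d}\le\lambda^2$.

Let $U=\{E_If\le2\bar t\}$. On $U$, for all these levels, $E_jf\le\lambda^2E_If\le2\lambda^2\bar t$. Therefore
$$a^+-E_j\phi\ge a-\alpha+E_jw\ge0\qquad\text{on }U. \tag{18}$$
In particular $Y\ge0$ and $0\le\chi\le1$ on $U$.

We now construct an unbiased estimator of $\chi$. Let $Q_j(x)$ be the level $j$ cube containing $x$, and put
$$\kappa_x=\sum_{j=I}^J\frac{\lambda_j^b\,1_{Q_j(x)}}{n'|Q_j(x)|}.$$
Since $n'|Q_j(x)|\asymp\lambda_j\log n$ and $b<1/2$, both $\|\kappa_x\|_\infty$ and $n'\|\kappa_x\|_2^2$ are at most $C/\log n$. For $1\le l\le D$ let
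$$V_l(x)=\exp\Big(-la^+\sum_{j=I}^J\lambda_j^b\Big)\prod_{X\in\mathcal N_0}\big(1+l\kappa_x(X)\big).$$
For bounded $G$ we have $\mathbb E\prod_{X\in\mathcal N_0}(1+G(X))=\exp(n'\int G\phi)$. Since $l\kappa_x\le C$, we also have $(1+l\kappa_x)^q-1\le ql\kappa_x+C_ql^2\kappa_x^2$. Hence
$$\mathbb EV_l(x)=e^{-lY(x)},\qquad\|V_l(x)\|_{(q)}\le e^{C_qD}e^{-lY(x)}.$$

For $i\ge1$ with $D_i\ge1$, let $N$ be the number of points of $\mathcal N_i$ in $Q_{J+i}(x)$, and put
$$\mu=2^{-i}n'|Q_{J+i}(x)|\,a^+\ge c\,2^{-i(d+1)}\log n.$$
Then $N(N-1)\cdots(N-l+1)/\mu^l$ has mean $(E_{J+i}\phi(x)/a^+)^l$. For $x\in U$ and $1\le l\le D_i$, its $q$th moment norm is at most $(\|N\|_{(ql)}/\mu)^l\le(C_q2^{i(d+1)})^l$.

Substitute these estimators for the monomials in each factor of $\chi$, and call the product $\hat\chi_a$. It depends only on the data and on $a$. Its factors are independent, $R_D$ has no constant term, and $\sum_iiD_i\le CD$. Therefore
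$$\mathbb E_\phi\hat\chi_a(x)=\chi(x),\qquad\|\hat\chi_a(x)\|_{(q)}\le e^{C_qD}e^{-Y(x)}\qquad(x\in U), \tag{19}$$
with $C_q$ independent of $\eta'$. The restrictions of $\hat\chi_a$ to distinct level $I$ cubes are independent, and $\hat\chi_a$ is independent of $\nu$.

**Step 6: the statistic and the proof of (10).** For the pair $\phi,\phi'$, let $a$ be the least multiple of $t$ with $a\ge\alpha$. Split $A$ into
$$A_1=A\cap\{\tilde h>2\lambda t\},\qquad A_2=A\cap\{\tilde h\le2\lambda t,\ E_I\tilde h\le\bar t\},$$
and the remainder $A_3$. Define
$$W=\nu(A_1)+\int_{A_2}\hat\chi_a\,(d\nu-a\,dx).$$
Let $U'$ and $\chi'$ be the objects of Step 5 for $\phi'$, with the same $a$. On $A_2$ we have $E_Ih\le2\bar t$, so $A_2\subset U\cap U'$.

We use the Remez inequality of Brudnyi & Ganzburg [3]. For a nonzero polynomial $P$ of total degree at most $md$, a cube $Q$ and $z>0$, it gives
$$\big|\{x\in Q:|P(x)|\le z\sup\nolimits_Q|P|\}\big|\le Cz^{1/(md)}|Q|. \tag{20}$$

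*The set $A_1$.* Here $\Pi_If=(\Pi_Ig+\Pi_Ih)/2>\lambda t$. By Markov's inequality and (16),
$$|A_1\cap\{f=0\}|\le Ct\lambda^{\gamma-p}\log^2n\le Ct.$$
By (13), the contribution of $A_1$ to $\mathbb E_\phi W-\mathbb E_{\phi'}W$ is at least $\int_{A_1}g-Ct$.

*The set $A_3$.* Here $\Pi_Ih\le3\lambda t$, while the mean of $\Pi_Ih$ over the surrounding level $I$ cube is at least $\bar t/2$. By (20), $|A_3\cap\{\Pi_Ih\ge0\}|\le C/\lambda$. Thus
$$\int_{A_3}g\le\int_{A_3}h\le\|h-\Pi_Ih\|_1+Ct\le Ct.$$

*The set $A_2$.* We have $\phi-a\ge f-w-t$ and $\phi'-a\le f'$, and $\chi,\chi'\in[0,1]$ on $A_2$. So the contribution of $A_2$ is at least
$$\int_{A_2}g-t-\int_U(1-\chi)f-\int_{A_2}\chi w. \tag{21}$$
We show that the last two integrals are $O(t)$.

On $U$, at every level that occurs in $\chi$, we have $a^+-E_j\phi\le3\lambda^2(\bar t+E_Iw)$. By (17),
$$1-\chi\le CD^2\lambda^3(\bar t+E_Iw)\qquad\text{on }U.$$
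Let $U_+=U\cap\{E_If>t\}$, so that $\int_{U\setminus U_+}f\le t$. Put $z=t^{1/(4p)}$. At a zero of $f$, either $|\Pi_If|\le zt$ or $|f-\Pi_If|>zt$. By (20) and (16),
$$\int_{U_+}w\le C|U_+\cap\{f=0\}|\le C\big(z^{1/(md)}+z^{-p}t^{1/2}\big)\le Ct^\omega.$$
Integrating cube by cube, with $E_If\le2\bar t$ and $\bar t\le t^\omega$, gives
$$\int_U(1-\chi)f\le t+CD^2\lambda^3\,\bar t\,t^\omega\le Ct.$$

For the last integral in (21), by (12) it suffices to sum over the level $j$ cubes $Q\subset U\cap B_j(g)$ with $j>I$.

- If $j\le J$, then (17) and (18) give $\chi\le1/(D^2Y)\le1/(D^2\lambda_j^bE_jw)$ on $Q$. So $\int_Q\chi w\le|Q|\,\lambda_j^{-b}/D^2$.
- If $j=J+i$ with $i\ge1$ and $D_i\ge1$, they give $\chi\le a^+/(D_i^2E_jw)$. So $\int_Q\chi w\le C|Q|\,i^6/D^2$.
- If $j=J+i$ and $D_i=0$, the same bound holds because $i^3>D$.

By (16),
$$\int_{A_2}\chi w\le Ct\,\frac{\log^2n}{D^2}\Big(\sum_{j\le J}\lambda_j^{\gamma-b}(1+J-j)^{2p}+\sum_{i\ge1}2^{-id\gamma}(1+i)^{2p+6}\Big)\le Ct,$$
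where the final constant depends on $\eta'$. Together with (11), the estimates for $A_1,A_2,A_3$ prove (10).

**Step 7: the deviation bound.** Let $\phi$ be the true member. In every pair containing it, in either position, $A_2\subset U$ and $a$ is one of $O(1/t)$ multiples of $t$ in $[\alpha,C]$. For each such $a$,
$$W-\mathbb E_\phi W=\zeta_0(A_1)+\zeta_1(A_2)+\zeta_2(A_2),$$
where
$$\zeta_0=\nu-\phi\,dx,\qquad\zeta_1=1_U\hat\chi_a\,(d\nu-\phi\,dx),\qquad\zeta_2=1_U(\hat\chi_a-\chi)(\phi-a)\,dx.$$
We check that (15) applies to each of these with $\tau_j=C_qe^{C_qD}\lambda_j^{-b}$. Let $Q$ be a level $j$ cube with $j\le I$.

For $\zeta_1$, condition on $\hat\chi_a$ and apply (14) to the restrictions of $1_U\hat\chi_a\,d\nu$ to the $\lambda_j$ level $J$ cubes $Q'\subset Q$. Then integrate the $q$th power over $\hat\chi_a$. By (19), independence and Minkowski's inequality,
$$\Big\|\int_{Q'\cap U}|\hat\chi_a|\,d\nu\Big\|_{(q)}\le e^{C_qD}\|\nu(Q')\|_{(q)}\le C_qe^{C_qD}|Q'|.$$
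Hence $\|Z_Q\|_{(q)}\le C_qe^{C_qD}\lambda_j^{-1/2}|Q|\le\tau_j|Q|$. The same argument, without the weight, applies to $\zeta_0$.

For $\zeta_2$, apply (14) to the restrictions of $1_U\hat\chi_a(\phi-a)\,dx$ to the $\lambda_j/\lambda$ level $I$ cubes $Q'\subset Q$. If $Q'\subset U$, let $y\ge0$ be the mean of $a-\alpha+w$ on $Q'$. By (18), $Y\ge\lambda^by$ there. Therefore
$$\int_{Q'}e^{-Y}|\phi-a|\le|Q'|\big(2\bar t+ye^{-\lambda^by}\big)\le3\lambda^{-b}|Q'|.$$
With (19) this gives
$$\|Z_Q\|_{(q)}\le C_qe^{C_qD}\lambda^{-b}(\lambda/\lambda_j)^{1/2}|Q|\le\tau_j|Q|.$$

Taking the maximum over $a$ costs a factor $Ct^{-1/q}$. Since $v_j\ge ct$ for $j\le I$, (15) and (16) give
$$\mathbb E_\phi\Gamma(\phi)\le C_qe^{C_qD}t^{-2/q}\sum_{j\le I}v_j\lambda_j^{-b}\le C_q\,t\cdot n^{C_q\eta'}\,t^{-2/q}(\log n)^{2p+2}\lambda^{-(b-\gamma)}.$$
The last factor is a fixed negative power of $n$. Choose $q$ large and then $\eta'$ small. The right side is then $O(t)$, and Step 1 gives $\mathcal R_n\le C\psi_n$. ∎
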